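\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prb}{\operatorname{\mathbf{Pr}}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\Ft}{\widetilde F}

\title{An efficient approximation scheme for monopoly pricing with buyer search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer who browses a long catalogue tends to leave once new pages stop improving on what she has found. Gravin and Tang modeled this by a unit-demand buyer with i.i.d.\ values for $m$ items, who sees posted prices one page at a time and stops when a page raises her utility by less than a search cost. They gave a polynomial-time algorithm that approximates the optimal revenue within a large constant, and asked for a better guarantee. We improve the factor to $1+\eps$ for every $\eps>0$. For any finitely supported value distribution, any page size and any positive search cost, our algorithm runs in time $f(\eps)$ times a fixed polynomial in $m$ and the input length. The mechanism it returns has $O_\eps(\log\log m)$ different prices on each page.
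\end{abstract}

\section{Introduction}
A seller with a large inventory cannot display all of it at once. An online store shows a page of offers, and the customer decides from that page whether to ask for another. Prices then have two jobs: they collect revenue, and they keep the customer browsing. A cheap item takes up space and may be bought in place of an expensive one, but without it the customer may never reach the expensive item that she likes.

Gravin and Tang~\cite{GT} introduced a model of this tradeoff. Their main theorem says that a \emph{bait mechanism}, which mixes expensive items with increasingly attractive cheap ones, earns a constant fraction of the optimal revenue and can be found in polynomial time. The constants in their proof for general distributions multiply to $12\cdot 50\cdot 72=43200$. They remark that a tighter analysis might bring the factor below $100$ or $50$, and they pose the problem of finding a different approach with a better guarantee. We show that the optimal revenue can be approximated arbitrarily well in polynomial time.

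\paragraph{Model for Impatient Buyer.}
We use the model of~\cite{GT}. The seller has $m$ items, and a unit-demand buyer draws her values for them independently from a known distribution $F$. The seller commits to a sequence of pages. A page posts prices for at most $k$ items, and no item appears twice. The buyer asks for the next page as long as the current one has raised her best available utility by at least $\Delta>0$. When she stops, she takes the best offer she has seen.

\subsection{Example}
\label{sec:example}
Let $k=11$. An item has a huge value $A$ with probability $2^{-10}/A$, and otherwise its value is $0$ or $1$ with equal probability. On page $t\le 1/\Delta$, offer ten baits at price $1-t\Delta$ and one expensive item at price $A-2$. Consider the limit in which $A,m\to\infty$ and $\Delta\to0$. The buyer leaves at the first page whose baits all have value $0$, so she sees $2^{10}$ pages on average. The expensive items earn $1$ in expectation, and the baits earn $1-2^{-10}$.

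The example shows three obstacles to a precise approximation. First, the baits bring in about half of the revenue, so we must track what the buyer pays when she leaves. Second, the revenue is governed by events of very small probability, so an additive approximation of each page is not enough. Third, prices cannot be rounded to a fixed grid. After rounding to whole cents, the first two pages have the same bait price, and the buyer almost never sees the third.

\subsection{Related Work}
We know of no improvement on the guarantee of~\cite{GT} for this model. If $k=m$ and $\Delta$ exceeds every value, the buyer sees one page, and the problem becomes static item pricing for a unit-demand buyer. Chen et al.~\cite{CDPSY} proved that the static problem is NP-hard even for identical distributions, so exact optimization is NP-hard here too. For the static problem with independent values, constant approximations appear in~\cite{CHK,CHMS}. Cai and Daskalakis~\cite{CD} gave an additive approximation scheme, as well as multiplicative schemes for special families of distributions. Bowers et al.~\cite{BGPT} gave a multiplicative PTAS for discrete distributions. These schemes discretize the prices, which the third obstacle above prevents us from doing.

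Pricing over several pages has also been studied in revenue management~\cite{GLTW,Gao}. There the number of pages that a customer is willing to view is drawn at random, whereas here the seller's prices determine it. Chawla et al.~\cite{CCDH} give a PTAS for a different problem with a searching buyer, in which the seller charges for inspections in a Pandora's box model.

\subsection{Our Results and Techniques}
Theorem~\ref{thm:main} gives an efficient polynomial-time approximation scheme for i.i.d.\ values with finite support, which is the computational setting of~\cite{GT}. The exponent of the running time depends on neither $\eps$ nor $k$. The mechanism again consists of baits and expensive items. All its expensive items have one common price, and every page has $O_\eps(\log\log m)$ bait prices. The mechanisms of~\cite{GT} have only two bait prices per page, and we make no claim about that narrower family. The running time grows very quickly with $1/\eps$.

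\paragraph{Techniques.}
We first replace the very expensive items by a fixed reward for each unused slot that the buyer sees. We then delete every $(1/\eps)$-th page and condition on the utilities of the deleted pages. This splits the menu into independent blocks of constant length. It is a version of the shifting technique~\cite{Baker,HM}, and it refines a step of~\cite{GT} that deletes every second page and uses medians as separators.

The main task is to reduce the number of prices in a block, with an error that is small \emph{relative to the probability that the buyer leaves in that block}. We do not preserve the distribution of her utility. Instead we give slightly more slots to the lower prices and slightly fewer to the higher ones. For a well chosen size of this tilt, almost every event in which she leaves either keeps its probability or nearly disappears. A separate argument ensures that its disappearance does not hurt the seller. The tilt leaves room for geometric grouping, as in bin packing~\cite{KK}, and for an application of Carath\'eodory's theorem that extends the two-price lemma of~\cite{GT}.

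Finally, we coarsen $F$ to polylogarithmically many atoms. We locate the remaining prices by a tree of tight difference constraints, an idea used for static pricing in~\cite{CDPSY}. This leaves $O_\eps(m)$ candidate blocks, and a dynamic program puts them together.

\section{Preliminaries}
An instance consists of integers $1\le k\le m$, a rational $\Delta>0$, and a distribution $F$ on finitely many nonnegative rationals, listed with their rational probabilities. We write $F(x)=\Prb[v\le x]$. A mechanism $\mech$ is a sequence of pages, each a multiset of at most $k$ nonnegative prices, with at most $m$ prices in total. It is followed by empty pages. Let $u(t)$ be the largest utility $v_i-p_i$ on page $t$, where $u(0)=0$ and $\max\emptyset=-\infty$. The buyer continues after page $t$ if $u(t)\ge u(t-1)+\Delta$. Otherwise she stops and buys an item of largest utility among those seen, provided that this utility is nonnegative. Ties go to the higher price. As $\Delta>0$, the item lies on one of the last two pages she saw. Let $\rev(\mech)$ be her expected payment and let $\opt=\sup_\mech\rev(\mech)$.

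The utility and price of the best offer on the current page form a Markov chain with polynomially many states. Hence $\rev(\mech)$ can be computed exactly in polynomial time.

\paragraph{Normalization.}
Let $U=\max_p p\Prb[v\ge p]$, which we may assume is positive. Then $U\le\opt\le mU$. We try $O(\log m)$ rescalings of the monetary unit and keep the best mechanism found, so we may assume that $\frac12\le\opt\le1$. We also assume that $\eps$ is below a small absolute constant and that $1/\eps$ is an integer. It suffices to earn $\opt-O(\eps)$. Constants in $O(\cdot)$ are absolute, and a subscript lists the parameters on which they may depend. Put
\[
K=1/\eps,\qquad H=\eps^{-4}.
\]

\begin{claim}
\label{cl:tail}
For every page $t$ and every $x\ge2$, we have $\Prb[u(t)\ge x]\le 1/x$ and $k\Prb[v\ge x]\le 2/x$.
\end{claim}
\begin{proof}
One page with $k$ items at price $x$ earns at most $1$. So the largest of $k$ values reaches $x$ with probability at most $1/x$. This gives the first bound, and also $k\Prb[v\ge x]\le-\ln(1-1/x)\le2/x$.
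\end{proof}

The next observation also underlies the truncation step of~\cite{GT}.

\begin{claim}
\label{cl:cont}
Conditioned on the values on the first $t$ pages, the expected payment for items on later pages is at most $\opt$.
\end{claim}
\begin{proof}
Suppose that the buyer continues after page $t$. Form a mechanism from the later pages, raising all prices by $u(t)\ge0$. Whenever the original buyer buys from a later page, the buyer in the new mechanism pays at least as much.
\end{proof}

\section{Nearly Optimal Mechanisms}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There are a function $f$ and a deterministic algorithm with the following property. Given $\eps\in(0,1)$ and an instance with i.i.d.\ finitely supported values, any page size $k$ and any $\Delta>0$, the algorithm returns a mechanism $\mech$ with
\[
\rev(\mech)\ge(1-\eps)\cdot\opt .
\]
Its running time is $f(\eps)$ times a fixed polynomial in $m$ and the input length. Every page of $\mech$ has at most $f(\eps)\ln\ln(m+2)$ different prices.
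\end{theorem}

We simplify a nearly optimal mechanism in several steps, each of which loses $O(\eps)$. The proof of one step, Lemma~\ref{lem:cell}, is deferred to Section~\ref{sec:cell}.

\paragraph{Separating the expensive items.}
Let $p^*$ maximize $p\Prb[v\ge p]$ over $p\ge H$, and let $\rho$ be the maximum. Claim~\ref{cl:tail} gives $k\rho\le2$.

\begin{definition}[Skeleton]
A skeleton is a sequence of pages with at most $k$ slots each and at most $m$ slots in total. A slot is either a \emph{blank} or a \emph{bait}. A bait is an item with a price $p$ and a \emph{credit} $c\in\{0,\eps,2\eps,\dots,H\}$, where $c\le p$. The buyer ignores the blanks and breaks ties in favor of the larger credit. The seller gains the credit of the bait that is bought, and a \emph{reward} $\rho$ for each blank on the pages seen.
\end{definition}

Let $\opt^*$ be the supremum of the expected gain over all skeletons. Claim~\ref{cl:cont} holds for the gain of a skeleton, with $\opt^*$ in place of $\opt$: in its proof, raise the prices and keep the credits.

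\begin{claim}
\label{cl:skeleton}
$\opt\le(1+\eps)\opt^*+\eps$.
\end{claim}
\begin{proof}
Take a mechanism $\mech$ and call an item expensive if its price exceeds $H$. Turn the expensive items into blanks. Give every other item a credit equal to its price, rounded down to a multiple of $\eps$. Run both menus on the same values, and say that an expensive item is liked if $v_i\ge p_i$.

If no page seen in the skeleton held a liked item, the payment is at most the credit plus $\eps$. Otherwise let $t$ be the first such page, and let $Z>H$ be the total price of its liked items. A payment for an item on the first $t$ pages is at most $Z$. The expected payment for later items is at most $1\le\eps Z$, by Claim~\ref{cl:cont}. Let $\sigma_i$ be the probability that the page of $i$ is seen in the skeleton. Then
\[
\rev(\mech)\le\E[\text{credit}]+\eps+(1+\eps)\sum_{i\text{ expensive}}\sigma_i\,p_i\Prb[v\ge p_i],
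\]
and the sum is at most the expected reward.
\end{proof}

\paragraph{Cutting the menu into blocks.}
Call a page \emph{idle} if it has no blanks and all its credits are zero.

\begin{definition}[Block]
A block consists of at most $K$ skeleton pages, an entry level $\alpha$ and an exit level $\beta$, where $0\le\alpha\le\beta\le K$. Its last page is idle, and so is its first page if $\alpha>0$. In a run of the block, the buyer starts out holding an offer of utility $\alpha$ and credit $0$. She \emph{passes} if she continues after every page and her final utility is at most $\beta$.
\end{definition}

Given a continuation value $V\ge 0$, the \emph{payoff} of a run is the reward for the pages seen, plus $V$ if she passes, plus the credit of her choice if she stops. Its expectation has the form
\[
J(B;V)=r+sV,
\]
where $s$ is the probability of passing. We write $h=1-s$ and $w=\beta-\alpha$. An item is \emph{active} if its utility is at least $\alpha$. Inactive items have no effect on a run. If the buyer passes, all utilities in the block are at most $\beta$.

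A \emph{chain} is a sequence of blocks $B_1,B_2,\dots$ in which each exit level equals the next entry level. Every block has at least one slot, and there are at most $m$ slots in total. The value of the chain is
\[
\Val=\sum_jS_jr_j,\qquad\text{where } S_j=\prod_{i<j}s_i .
\]
Every suffix of a chain is a chain. Note that $\sum_jS_jh_j\le1$ and $\sum_jw_j\le K$. Suppose that $B'_1,B'_2,\dots$ is another chain of the same length, and that its suffix starting at $B'_j$ has value $V'_j$. Telescoping gives
\begin{equation}
\label{eq:tele}
\Val-\Val'=\sum_jS_j\bigl(J(B_j;V'_{j+1})-J(B'_j;V'_{j+1})\bigr).
\end{equation}
Thus we can afford an error of $O(\eps h+\eps^2w+\eps/m)$ in each block.

\begin{lemma}
\label{lem:cut}
Some chain has value at least $(1-5\eps)\opt^*$.
\end{lemma}
\begin{proof}
Take a skeleton with expected gain at least $(1-\eps)\opt^*$. Attribute each reward or credit to the page that holds the blank or bait. Choose $o$ uniformly from $\{2,\dots,K+1\}$, and call $o,o+K,o+2K,\dots$ the cut pages. Discard the gain of the cut pages and their neighbors, which costs at most $3\eps\opt^*$ in expectation.

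Also discard all gain after the first cut page $t$ with $u(t)>K$. Page $t+1$ has already been discarded, and page $t+2$ is seen only if $u(t+1)>K$. By Claims~\ref{cl:tail} and~\ref{cl:cont}, this costs at most $\eps\opt^*$. Now fix $o$ and the values on the cut pages so that the conditional expectation of the remaining gain is at least $(1-5\eps)\opt^*$.

Let $\theta_0=0$, and let $\theta_j$ be the utility of the $j$-th cut page. Let $N$ be the first index with $\theta_N\notin[\theta_{N-1},K]$. No gain remains after the $N$-th cut page. For $j\le N$, form $B_j$ from the pages strictly between cuts $j-1$ and $j$, where cut $0$ is the start of the menu. Give it the levels $\theta_{j-1}$ and $\theta_j$, except that $B_N$ gets the exit level $\theta_{N-1}$. Make the neighbors of the cut pages idle. If a block has no slots, drop it and all later blocks.

If the buyer in the skeleton reaches $B_j$, then she passes all earlier blocks and enters $B_j$ with utility $\theta_{j-1}$. If she buys from a page of $B_j$ whose gain was kept, she stops inside $B_j$. So the chain collects all of the remaining gain.
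\end{proof}

Conversely, a chain can be turned into a mechanism. As observed in~\cite{GT}, an expensive item may make the buyer stop without being bought. We control this by using a single expensive price, which makes the harmful ranges of values essentially disjoint for different blocks.

\begin{lemma}
\label{lem:fill}
Show the pages of a chain in order, and fill every blank with an item of price $p^o=(1-\eps)p^*$. This mechanism earns at least $(1-O(\eps))\Val-O(\eps)$. In particular, every chain has value at most $2$.
\end{lemma}
\begin{proof}
First consider a chain without blanks, in which a credit may be any number between $0$ and the price. Show its pages in order. If the runs of all earlier blocks pass, the real buyer enters a block with utility at most $\alpha$. If the run of that block continues after its first page, so does she, and from then on the two agree within the block. If the run stops on the first page with a positive credit, then $\alpha=0$. In that case the block is the first one, since passing a block needs $\beta\ge\Delta$, and the two agree again. Hence the revenue is at least the value of the chain, and such a chain has value at most $1$.

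Now fill the blanks of the given chain with items of price and credit $p^o$. By the previous paragraph, it suffices to compare the values of the two chains. Fix a block $B$ with $n\le Kk$ blanks, its filled version $B'$, and $V\le1$. Write $J(B;V)=X+R$, where $R$ is the expected reward. The previous paragraph gives $X\le2$. Since $R\ge n\rho s$, we have
\begin{equation}
\label{eq:nrho}
n\rho\le R+2Kh .
\end{equation}
Let
\[
q^*=\Prb[v\ge p^*],\quad q_\beta=\Prb[v-p^o>\beta],\quad q_\alpha=\Prb[v-p^o\ge\alpha],\quad q=\Prb[v\ge p^o].
\]
As $p^*-p^o\ge\eps^{-3}>K$, we have $q^*\le q_\beta\le q_\alpha\le q$. Claim~\ref{cl:tail} gives $Kkq\le4\eps^3$.

If no new item is active, the run is unchanged. For a new item $i$, let $\sigma_i$ be the probability that the run of $B$ sees its page. Let $E_i$ be the event that this happens and that $v_i-p^o$ exceeds $\alpha$ and every bait utility in $B$. If $E_i$ occurs and no other new item is active, the run of $B'$ buys $i$. Here we use that $i$ is not on the last page. By Claim~\ref{cl:tail}, some bait utility reaches $\eps^{-3}$ with probability at most $\eps^2$. Separating the cases $v_i\ge p^*$ and $v_i<p^*$, we get
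\[
\Prb[E_i]\ge q^*(\sigma_i-\eps^2)+(q_\beta-q^*)s .
\]
We also have $J(B';V)\ge(1-nq_\alpha)X+(1-4\eps^3)\,p^o\sum_i\Prb[E_i]$ and $p^oq^*=(1-\eps)\rho$. Therefore
\[
J(B;V)-J(B';V)\le 2nq_\alpha+2\eps R+\eps^2n\rho-\tfrac H4\,n(q_\beta-q^*)s .
\]
If $s\le\frac12$, then $2nq_\alpha\le16\eps^3h$. If $s>\frac12$, the last term cancels $2n(q_\beta-q^*)$, and what is left of $2nq_\alpha$ is at most $2n\rho/H+2Kk(q_\alpha-q_\beta)$. By~\eqref{eq:nrho}, in both cases
\[
J(B;V)-J(B';V)\le O(\eps)(R+h)+2Kk\cdot\Prb[\alpha\le v-p^o\le\beta]\cdot\mathbf 1[s>\tfrac12].
\]
A block with $s>0$ has $\alpha<\beta$, so each point lies in at most two of the intervals $[\alpha,\beta]$ of such blocks. Thus the last terms sum to at most $4Kkq\le 16\eps^3$ over the chain. The lemma follows from~\eqref{eq:tele}, since $\sum_jS_jR_j\le\Val$.
\end{proof}

\paragraph{Coarsening the distribution.}
Let $\ell=\max\{\ell_0,\lceil4\ln m\rceil\}$, where the integer $\ell_0$ is sufficiently large in terms of $\eps$. Then $me^{-\ell/2}\le e^{-\ell/4}$. From now on $V\le3$, so all payoffs lie in $[0,\Gamma]$ with $\Gamma=H+2K+3$.

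A \emph{cell} consists of the baits on one page that have a given credit. A block has at most $C=K(H/\eps+1)$ cells. A run depends on a cell only through the largest utility $Y$ in it. The \emph{exponent} of a cell with prices $p_1,\dots,p_b$ is the function
\[
\Phi(x)=-\ln\Prb[Y\le x]=-\sum_j\ln F(x+p_j).
\]

\begin{claim}
\label{cl:step}
Fix the values outside one cell of a block. The values $y$ of $Y$ for which the buyer passes form an interval, possibly empty, on which the payoff is constant. Any quantity determined by the pages seen, the credit earned, whether she passes and whether $y\ge\alpha$ is a step function of $y$ with at most $14$ jumps.
\end{claim}
\begin{proof}
Let the cell be on page $t$, and let $Z$ be the best other utility on that page. The conditions for passing that involve $y$ are $u(t-1)+\Delta\le\max\{y,Z\}\le u(t+1)-\Delta$, with upper bound $\beta$ if $t$ is the last page. The listed outcomes depend only on how $y$ compares with the seven numbers $Z$, $u(t-1)$, $u(t-1)+\Delta$, $u(t+1)-\Delta$, $u(t+1)$, $\alpha$ and $\beta$.
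\end{proof}

\begin{lemma}
\label{lem:stable}
Change the distribution of each cell of a chain so that its new exponent $\Phi'$ satisfies
\begin{equation}
\label{eq:close}
(1-\ell^{-2})\min\{\Phi,\ell\}-e^{-\ell}\le\Phi'\le\Phi
\end{equation}
everywhere. If all suffixes of one of the two chains have value at most $3$, then the values of the two chains differ by at most $\eps$.
\end{lemma}
\begin{proof}
Let $G=e^{-\Phi}$ and $G'=e^{-\Phi'}$. Where $\Phi>\ell$, we have $G\le G'\le2e^{-\ell}$. Elsewhere, $0\le G'-G\le2\ell^{-2}G\Phi+e^{-\ell}$ and $G\Phi\le\min\{\ell G,1-G\}$. Thus
\[
|G'-G|=O\bigl(\min\{G,1-G\}/\ell+e^{-\ell}\bigr).
\]
The same bound follows with $G'$ on the right, and for left limits.

Switch one cell, and condition on the others. At each jump of the payoff, the passing interval lies entirely on one side. So $\min\{G,1-G\}$ at that jump is at most the conditional probability of not passing. By Claim~\ref{cl:step}, the switch changes $J(B;V)$ by $O_\eps(h/\ell+e^{-\ell})$, and the same holds for $h$ itself. After at most $C$ switches the total change is still of this order, where $h$ may refer to either version of the block. Now~\eqref{eq:tele} bounds the difference of the values by $O_\eps(1/\ell+me^{-\ell})\le\eps$.
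\end{proof}

Choose rationals $0<z_0<\dots<z_n=1$ such that the numbers $\zeta_i=-\ln z_i$ satisfy
\[
\zeta_0\ge\ell,\qquad \zeta_{i+1}\ge(1-\ell^{-2})\zeta_i\quad(i<n-1),\qquad \zeta_{n-1}\le e^{-\ell}/m .
\]
This can be done with $n=O(\ell^3)$ numbers of $O(\ell)$ bits. Let $\Ft(x)$ be the smallest $z_i$ with $z_i\ge F(x)$. Then $\Ft$ is a distribution with mass $z_0$ at $-\infty$ and $O(\ell^3)$ finite atoms, all in the support of $F$. Replacing $F$ by $\Ft$ satisfies~\eqref{eq:close}. By Lemmas~\ref{lem:fill} and~\ref{lem:stable}, it changes the value of every chain by at most $\eps$. \emph{From now on values are drawn from $\Ft$.} All chains then have value at most $3$, and all exponents are finite.

\paragraph{Reducing the number of prices.}
The next lemma is the main step of the proof. In it, $g$ stands for the seller's loss, and $I$ for the range of utilities in which nothing goes wrong.

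\begin{lemma}
\label{lem:cell}
Let $1/\eta\ge10$ be an integer, and let $\ell$ be sufficiently large in terms of $\eta$. Let $P$ be a multiset of prices, with largest utility $Y$. Let $(g,I)$ be a random pair with finitely many outcomes, independent of the values of these items. Assume that $g:[-\infty,\infty)\to[-1,1]$ is a step function with at most $14$ jumps, and that $I$ is an interval. Whenever $I\ne\emptyset$, assume that $g=0$ on $I$ and $g\ge0$ to the left of $I$.

Then there is a multiset $P'$ with $|P'|\le|P|$, made of $O_\eta(\log\ell)$ different prices from $P$, whose largest utility $Y'$ satisfies
\[
\E g(Y')\le\E g(Y)+O\bigl(\eta\Prb[Y\notin I]+e^{-\ell/2}\bigr).
\]
\end{lemma}

The sign condition says that the seller does not profit when the buyer leaves. This may fail if some credits exceed the continuation value, so we deal with those first.

Fix a block and $V\le3$. Let $R_t$ be the reward for the blanks on its first $t$ pages, and let $W$ be the payoff when the buyer passes. Put $c_t=W-R_{t+1}\ge0$, where $R_{t+1}=R_t$ if $t$ is the last page. A bait on page $t$ is \emph{safe} if its credit is at most $c_t$. If no unsafe bait is active, the payoff is at most $W$. Call a run \emph{bad} if the buyer does not pass or some unsafe bait is active. Let $\xi(B)$ be the probability of a bad run.

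\begin{claim}
\label{cl:safe}
There is $\lambda\in(0,1)$, depending only on $\eps$, with the following property. For every block $B$ and every $V\in[0,3]$, changing only prices and credits yields a block $\widehat B$ with
\[
J(\widehat B;V)-\lambda\,\xi(\widehat B)\ge J(B;V)-4\eps h-\eps^2w ,
\]
where $h$ and $w$ refer to $B$.
\end{claim}
\begin{proof}
On each page $t$, lower every credit in $(c_t,c_t+2\eps]$ to the largest multiple of $\eps$ that is at most $c_t$. This costs at most $3\eps h$. Call the result $B_0$. Let $q$ be the largest probability, over all pages, that the page has an active unsafe bait, and let page $t$ attain it. Put $A=2(\Gamma+1)/\eps^2$ and $\lambda=\eps^2/(KA+1)$. If $q\le A(h+w)$, then $\lambda\xi(B_0)\le\lambda(h+Kq)\le\eps^2(h+w)$, and we take $\widehat B=B_0$.

Suppose that $q>A(h+w)$. Let $Z$ be the largest utility of an unsafe bait on page $t$. By averaging, there is $\nu\in[0,\eps]$ with $\Prb[\alpha\le Z+\nu\le\beta]\le w/\eps$. Form $\widehat B$ by lowering the prices of these baits by $\nu$ and their credits by $\eps$. Their credits still exceed $c_t+\eps$. Let $\hat q=\Prb[Z+\nu\ge\alpha]\ge q$.

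Consider values for which $B_0$ is passed and $Z+\nu\notin[\alpha,\beta]$. If $Z+\nu<\alpha$, the payoff remains $W$. If $Z+\nu>\beta$, the buyer continues after page $t$, which is not idle and so is not the last page. She then stops on page $t+1$ and buys a discounted bait, for a payoff of at least $W+\eps$. Hence
\[
J(\widehat B;V)-J(B_0;V)\ge\eps\hat q-(\Gamma+1)(h+w/\eps)\ge\eps\hat q/2 .
\]
On the other hand, $\xi(\widehat B)\le h+K\hat q\le(K+1)\hat q$, and $\lambda(K+1)\le\eps/2$.
\end{proof}

Let $\mathcal N$ consist of $0$ and the numbers $\lceil(1+\ell^{-2})^i\rceil\le k$ with $i\ge0$. Then $|\mathcal N|=O(\ell^3)$. Call a chain \emph{sparse} if every cell has $O_\eps(\log\ell)$ different prices, each with multiplicity in $\mathcal N$, and the number of blanks on every page is in $\mathcal N$. The constant is the one supplied by the next proof.

\begin{lemma}
\label{lem:sparse}
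Every chain can be replaced by a sparse chain at a loss of $O(\eps)$ in value.
\end{lemma}
\begin{proof}
Process the blocks from last to first. Let $B$ be the current block, and let $V\le3$ be the value of the suffix already built. Start from the block $\widehat B$ of Claim~\ref{cl:safe} and treat its cells one at a time. For the $i$-th cell put $\lambda_i=\lambda(1-i/C)$, and apply Lemma~\ref{lem:cell} with
\[
g(y)=\frac{W-\text{payoff}+\lambda_i\mathbf 1[\text{the run is bad}]}{\Gamma+1},\qquad I=\{y:\text{the run is not bad}\}.
\]
The pair $(g,I)$ is determined by the values in the other cells.

By Claim~\ref{cl:step}, $g$ has at most $14$ jumps and $I$ is an interval on which $g=0$. Suppose that $I\ne\emptyset$, so that no unsafe bait in another cell is active. If our cell is safe, then $g\ge0$ everywhere. If it is unsafe, then $I=[-\infty,\alpha)$, and nothing lies to the left of $I$. So the lemma applies.

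Choose $\eta$ small enough in terms of $\eps$. If the $i$-th step turns $B^{(i-1)}$ into $B^{(i)}$, its error is then at most $(\lambda/C)\,\xi(B^{(i-1)})+O_\eps(e^{-\ell/2})$. That is,
\[
J(B^{(i)};V)-\lambda_i\,\xi(B^{(i)})\ge J(B^{(i-1)};V)-\lambda_{i-1}\,\xi(B^{(i-1)})-O_\eps(e^{-\ell/2}).
\]
Hence the final block $B'$ has $J(B';V)\ge J(B;V)-4\eps h-\eps^2w-O_\eps(e^{-\ell/2})$. By~\eqref{eq:tele}, the chain loses at most $6\eps$.

Finally, round all multiplicities down to $\mathcal N$. Each keeps a $1-\ell^{-2}$ fraction, so this costs at most $\eps$ by Lemma~\ref{lem:stable}. Rounding the numbers of blanks in the same way costs at most $3\ell^{-2}$.
\end{proof}

\paragraph{Computations.}
The prices in a sparse chain are still arbitrary real numbers. We now move them without changing any decision of the buyer.

Let $Q$ be a common denominator of $\eps$, $\Delta$ and the finite atoms of $\Ft$, and put $\kappa=1/(Q(2m+2))$. A chain has at most $2m+1$ prices and levels. Consider the fractional parts of $Qx$ over these numbers $x$, and replace the $i$-th smallest distinct nonzero one by $i/(2m+2)$. This preserves how each such number, and each difference of two of them, compares with every multiple of $1/Q$. So we may assume that all prices and levels are multiples of $\kappa$. We also delete all baits that can never be active.

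Take a block with different prices $p_1,\dots,p_n$, where $n=O_\eps(\log\ell)$. Put
\[
x_0=0,\qquad x_i=p_i+\alpha\quad(1\le i\le n),\qquad x_{n+1}=-w .
\]
Let $\mathcal D$ be the set of numbers $a-a'+\sigma\Delta$, where each of $a,a'$ is zero or a finite atom of $\Ft$, and $\sigma\in\{-1,0,1\}$. Then $|\mathcal D|=O(\ell^6)$. Every comparison of finite utilities and levels in a run is a comparison of some $x_i-x_j$ with an element of $\mathcal D$. Join $i$ and $j$ by an edge if $x_i-x_j$ is within $\kappa$ of $\mathcal D$, and call $x$ \emph{tight} if this graph is connected.

\begin{claim}
\label{cl:tight}
There is a tight vector $x'\ge x$ of multiples of $\kappa$, with $x'_0=0$, for which all these comparisons have the same results as for $x$.
\end{claim}
\begin{proof}
While the graph is disconnected, add $\kappa$ to all coordinates outside the component of $0$. A difference that changes was at distance at least $2\kappa$ from $\mathcal D$, so no comparison changes. In particular, $x_{n+1}$ stays nonpositive and no $x_i$ rises above the largest atom. Hence the process ends.
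\end{proof}

A \emph{template} $T$ consists of such a tight vector $x$ together with the remaining data of a block of a sparse chain: the number of pages, the number of blanks on each page, and the multiplicity of each of the $n$ prices in each cell. A tight vector is determined by a spanning tree and one of $3|\mathcal D|$ differences for each edge. So the number of templates is at most
\[
\ell^{O_\eps(\log\ell)}=O_\eps(e^{\ell/4})=O_\eps(m),
\]
and we can list them all.

To \emph{place} $T$ at level $\alpha$, use the prices $x_i-\alpha$ and the exit level $\alpha+w(T)$, where $w(T)=-x_{n+1}\ge 0$. The quantities $r(T)$ and $s(T)$ do not depend on $\alpha$, and they can be computed in the same way as $\rev$. Let $\bar\alpha(T)$ be the largest $\alpha\in[0,K]$ at which no price is below its credit, where only $\alpha=0$ is allowed if the first page is not idle. Discard $T$ if there is no such $\alpha$.

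Apply Claim~\ref{cl:tight} to every block of a sparse chain, and place the resulting templates one after another from level $0$. No width has grown, so no level rises and no price falls. We therefore get a chain of templates with the same value.

A dynamic program finds a nearly best such chain. Let $|T|\ge1$ be the number of slots of $T$. For $0\le b\le m$ and for multiples $z$ of $\eps/m$ in $[0,3]$, define $\Lambda[b,0]=K$ and, for $z>0$,
\[
\Lambda[b,z]=\max_{\substack{T,\,z':\ |T|\le b,\\ r(T)+s(T)z'\ge z}}\ \min\bigl\{\bar\alpha(T),\ \Lambda[b-|T|,z']-w(T)\bigr\}.
\]
By induction on $b$, if $0\le\alpha\le\Lambda[b,z]$, then the maximizers give a chain that starts at $\alpha$, has at most $b$ slots and has value at least $z$. Conversely, take a chain of $N$ templates that starts at $\alpha$, has at most $b$ slots and has value $V$. Rounding down once per block shows that $\Lambda[b,z]\ge\alpha$ for some $z\ge V-N\eps/m$. So the largest $z$ with $\Lambda[m,z]\ge0$ gives a chain within $\eps$ of the best chain of templates. The table has $O(m^2/\eps)$ entries, and all numbers have polynomial length.

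\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claim~\ref{cl:skeleton} and Lemmas~\ref{lem:cut}, \ref{lem:stable} and~\ref{lem:sparse} give a sparse chain of value at least $\opt-O(\eps)$ under $\Ft$. The dynamic program finds a chain with the same guarantee within the stated time. By Lemma~\ref{lem:stable}, that chain has value at least $\opt-O(\eps)$ under $F$. Lemma~\ref{lem:fill} turns it into a mechanism with revenue at least $(1-O(\eps))\opt$. Each page has $O_\eps(\log\ell)$ bait prices and at most one expensive price. Dividing $\eps$ by a constant completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:cell}}
\label{sec:cell}

Let $p_1\le\dots\le p_b$ be the prices in $P$, and write $\xi=\Prb[Y\notin I]$. Put
\[
\phi_j(x)=-\ln\Ft(x+p_j),\qquad\phi_{b+1}=0,\qquad\delta_j=\phi_j-\phi_{j+1}\ge0 .
\]
Each $\phi_j$ is finite and nonincreasing. If $N_0=0$, a multiset with $N_j-N_{j-1}$ copies of $p_j$ has exponent $\sum_jN_j\delta_j$. In particular, $P$ has exponent $\Phi=\sum_jj\delta_j$. Let $G=e^{-\Phi}$.

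Only finitely many utilities are possible at these prices, and we restrict $g$ and $I$ to them. Let $\mathcal X$ consist of the finite ones and one real number below them all. Every jump of $g$ is then a multiple of $\mathbf 1[y\le x]$ with $x\in\mathcal X$. If $I\ne\emptyset$, write $g=g^-+g^+$, where the two parts are supported to the left and to the right of $I$. If some utility lies to the left of $I$, let $x^*\in\mathcal X$ be such that these utilities are exactly the $y\le x^*$. Also write $g^+(y)=\sum_ia_i\mathbf 1[y>x_i]$, with at most $14$ terms, $|a_i|\le2$ and $I\subseteq[-\infty,x_i]$. Counting undefined terms as zero, we have
\begin{equation}
\label{eq:budget}
\E G(x^*)\le\xi,\qquad\E\sum_i\bigl(1-G(x_i)\bigr)\le14\xi .
\end{equation}

\paragraph{Choosing the size of the tilt.}
Let $d_j=\min\{j,b-j\}$. For $0<\tau\le1$ define
\[
D_\tau=\sum_j(\tau d_j-1)^+\,\delta_j .
\]
It is nondecreasing in $\tau$, and $D_\tau\le\Phi$. Summation by parts writes $D_\tau$ as a combination of the $\phi_j$ with coefficients in $[-1,1]$. Hence
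\begin{equation}
\label{eq:lip}
D_\tau(x)\le D_\tau(x')+\Phi(x)-\Phi(x')\qquad\text{for }x\le x'.
\end{equation}
Consider $\tau=\eta^{2i}$ for $i=1,\dots,1/\eta$, and let $\tau'=\tau/\eta^2$. Call an outcome of $(g,I)$ \emph{critical} for $\tau$ if $x^*$ is defined and $D_\tau(x^*)<1/\eta\le D_{\tau'}(x^*)$. An outcome is critical for at most one $\tau$. By~\eqref{eq:budget}, we can fix $\tau$ so that
\begin{equation}
\label{eq:critical}
\E\bigl[G(x^*)\,\mathbf 1[\text{critical}]\bigr]\le\eta\xi .
\end{equation}

\paragraph{Tilting and grouping.}
Define breakpoints by $\pi_0=0$ and $\pi_{i+1}=\pi_i+1+\lfloor\tau d_{\pi_i}\rfloor$. They reach $b$ exactly, and we stop there. The numbers $y_j=j+\lfloor\tau d_j\rfloor$ are nondecreasing, and $y_b=b$. Let $N_j$ be the first breakpoint that is at least $y_j$. Suppose that $1\le j<b$ and $\pi_i<y_j\le\pi_{i+1}$. Then $N_j-y_j\le\tau d_{\pi_i}$. Moreover $d_{\pi_i}\le(1+\tau)d_j+1+\tau d_{\pi_i}$, which gives $d_{\pi_i}\le3d_j$. So for all $j$,
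\[
\lfloor\tau d_j\rfloor\le N_j-j\le4\tau d_j .
\]
If $N_j>j$, then $\tau d_j\ge\frac14$. In that case $\tau'd_j\ge2$, and so $N_j-j\le8\eta^2(\tau'd_j-1)$.

Let $P_1$ have $N_j-N_{j-1}$ copies of $p_j$. It has $b$ items, and its exponent $\Phi_1$ satisfies
\begin{equation}
\label{eq:tilt}
D_\tau\le\Phi_1-\Phi\le8\eta^2D_{\tau'}.
\end{equation}
Rank the items of $P_1$ by increasing price. Those with ranks in one interval $(\pi_i,\pi_{i+1}]$ have the same price. This leaves $O_\eta(\log b)$ prices, which is still too many.

\paragraph{Thinning the prices.}
Call the items of $P_1$ with ranks in $(\ell^3,b/\ell^3]$ the \emph{zone}, which may be empty. Let $\Psi$ be its exponent, and let $\Omega=\Phi_1-\Psi$. We have $\Psi=\sum_jn_j\delta_j$, where $n_j$ counts the ranks in the zone that are at most $N_j\le2j$. For $j\le\ell^3/2$, we have $n_j=0$. For $\ell^3/2<j\le b/2$, we have $\tau j\ge2$ because $\ell$ is large, and so $n_j\le2j\le(4/\tau)(\tau d_j-1)$. For $j>b/2$, we have $n_j\le2j/\ell^3$. With $\gamma=\eta^2\tau$, it follows that
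\begin{equation}
\label{eq:zone}
\gamma\Psi\le4\eta^2D_\tau+\Phi/\ell^3 .
\end{equation}

Split $[0,\infty)$ into $O_\eta(\log\ell)$ buckets: the interval $[0,\gamma]$, the intervals $(\gamma(1+\gamma)^i,\gamma(1+\gamma)^{i+1}]$ needed to cover $(\gamma,2\ell]$, and one unbounded interval. For each bucket, mark the smallest and the largest $x\in\mathcal X$ at which $\Psi(x)$ lies in that bucket, if there are any. Call a jump $x_i$ of $g^+$ \emph{rare} if $\Phi(x_i)<\eta$. Define two positive linear functionals by
\[
\mathcal L_\pm(\psi)=\E\sum_{i\text{ rare}}(\pm a_i)^+\,\psi(x_i).
\]

We seek nonnegative real multiplicities for the prices in the zone, with the same total as before. We require that their exponent $\Psi'$ agree with $\Psi$ at all marked points and that $\mathcal L_\pm(\Psi')=\mathcal L_\pm(\Psi)$. These are $O_\eta(\log\ell)$ linear equations, and the old multiplicities solve them. By Carath\'eodory's theorem, some nonnegative solution uses only $O_\eta(\log\ell)\le\ell$ prices. As $\Psi$ and $\Psi'$ are monotone, $\Psi'(x)$ lies in the same bucket as $\Psi(x)$ for every $x\in\mathcal X$.

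Form $P'$ from $P_1$ as follows. Replace the zone by this solution, with its multiplicities rounded down, and delete the last $\lfloor b/\ell^3\rfloor$ items of $P_1$. One copy of a price in the zone contributes at most $\Omega/\ell^3$ to the exponent, since the first $\ell^3$ items are no more expensive. The deleted items are the most expensive among at least $b/2$ items outside the zone, so they contribute at most $2\Omega/\ell^3$. Thus the exponent $\Phi'$ of $P'$ satisfies
\begin{equation}
\label{eq:round}
(1-2\ell^{-2})\,\Omega+\Psi'\le\Phi'\le\Omega+\Psi' .
\end{equation}

Clearly $|P'|\le b$. A remaining rank $j$ outside the zone has $j\le\ell^3$ or $d_j\ge\lfloor b/\ell^3\rfloor\ge 1$. So $d_j$ is zero or lies in one of $O(\log\ell)$ intervals of the form $[a,2a]$. The ranks with $d_j\in[a,2a]$ form at most two intervals and contain $O(1/\tau)$ breakpoints. Hence $P'$ has $O_\eta(\log\ell)$ different prices.

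\paragraph{Bounding the loss.}
Let $G'=e^{-\Phi'}$ and consider a point of $\mathcal X$. If $\Phi>\ell$, then $\Omega+\Psi>\ell$ and $\Psi'\ge\min\{2\ell,(1-\gamma)\Psi-\gamma\}$. So~\eqref{eq:round} gives
\begin{equation}
\label{eq:deep}
G,\ G'\le e^{-\ell/2}\qquad\text{where }\Phi>\ell .
\end{equation}
If $\Phi\le\ell$, then $\Psi,\Omega\le2\ell$ and $|\Psi'-\Psi|\le\gamma\Psi+\gamma$. For large $\ell$, \eqref{eq:tilt}, \eqref{eq:zone} and~\eqref{eq:round} give
\begin{equation}
\label{eq:main}
\tfrac12D_\tau-\eta^2\le\Phi'-\Phi\le12\eta^2D_{\tau'}+\eta^2\qquad\text{where }\Phi\le\ell .
\end{equation}
Consequently,
\begin{equation}
\label{eq:cdf}
G'\le2G\quad\text{and}\quad|G'-G|=O(\eta^2)\,(D_{\tau'}+1)\,G\qquad\text{where }\Phi\le\ell .
\end{equation}
Since $D_{\tau'}\le\Phi$ and $(\Phi+1)e^{-\Phi}\le1$, we get $|G'-G|=O(\eta^2)$ on all of $\mathcal X$. We now bound $\E g(Y')-\E g(Y)$ in three parts.

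\emph{Outcomes with $I=\emptyset$.} They have probability at most $\xi$, so they contribute $O(\eta^2\xi)$.

\emph{The part $g^+$.} At a jump that is not rare, $1-G\ge\eta/2$, and so $|G'-G|=O(\eta)(1-G)$. By~\eqref{eq:budget}, these jumps contribute $O(\eta\xi)$. At a rare jump, \eqref{eq:main} gives $\Phi'\le2\eta$. Hence $1-G$ and $1-G'$ differ from $\Phi$ and $\Phi'$ by at most $\eta\Phi$ and $\eta\Phi'$, respectively. In particular, $\mathcal L_\pm(\Phi)=O(\xi)$. Since $\mathcal L_\pm(\Psi')=\mathcal L_\pm(\Psi)$, the bounds~\eqref{eq:tilt} and~\eqref{eq:round} give
\[
|\mathcal L_\pm(\Phi')-\mathcal L_\pm(\Phi)|\le(8\eta^2+4\ell^{-2})\,\mathcal L_\pm(\Phi).
\]
So the rare jumps also contribute $O(\eta\xi)$.

\emph{The part $g^-$.} Fix an outcome for which $x^*$ is defined. The sign condition gives $0\le g^-(y)\le\mathbf 1[y\le x^*]$. So the expectation of $g^-$ increases by at most $G'(x^*)$. If $\Phi(x^*)>\ell$, this is at most $e^{-\ell/2}$ by~\eqref{eq:deep}. Otherwise there are three cases.
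\begin{enumerate}
\item If $D_\tau(x^*)\ge1/\eta$, then~\eqref{eq:main} gives $G'(x^*)\le2e^{-1/(2\eta)}G(x^*)=O(\eta)\,G(x^*)$.
\item If the outcome is critical, then $G'(x^*)\le2G(x^*)$. By~\eqref{eq:critical}, these outcomes contribute at most $2\eta\xi$ in total.
\item If $D_{\tau'}(x^*)<1/\eta$, we bound the change at each jump $x\le x^*$ of $g^-$. If $\Phi(x)>\ell$, use~\eqref{eq:deep}. Otherwise let $z=\Phi(x)-\Phi(x^*)\ge0$. By~\eqref{eq:lip} and~\eqref{eq:cdf},
\[
|G'(x)-G(x)|=O(\eta^2)\,(1/\eta+z+1)\,e^{-z}\,G(x^*)=O(\eta)\,G(x^*).
\]
\end{enumerate}
By~\eqref{eq:budget}, the part $g^-$ contributes $O(\eta\xi+e^{-\ell/2})$. Adding the three parts proves the lemma. \qed

\section{Open problems}
The extension to non-identical distributions, proposed in~\cite{GT}, remains open. Our proof treats items as interchangeable, both when it rewards all blanks equally and when it moves slots from one price to another.

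It would also be good to know how simple a nearly optimal mechanism can be. We do not know whether the number of prices per page can be bounded in terms of $\eps$ alone, or what the best factor is with two bait prices per page.

Finally, our running time is polynomial in $m$, which is natural when the pages are listed one by one. With a succinct description of the menu, one could hope for time polynomial in $\log m$, and for a much milder dependence on $\eps$.

\end{document}
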